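# A Two-Fifths Law for the Instantaneous Bayesian Regret of GP-CMAB PoI Selection under Unit-Variance, Bounded-Rank Priors

Claude

*Autonomous unpublished manuscript*

**Abstract**—In Federated Learning (FL) with Unmanned Aerial Vehicles (UAVs), a scheduler visits $M_0$ of $M$ Points of Interest (PoIs) in each round. The reward of a PoI is an unknown function of its idle time, capped at $J_0$. Under independent Gaussian Process (GP) priors, the selection rule of the OFL-UD² framework is known to have instantaneous Bayesian regret $\tilde O(\sqrt{\gamma_R R})$ over $R$ rounds, where $\gamma_R$ is the information gain and $M$ and the noise level are fixed. We prove that, for unit-variance kernels, the same rule has regret $\tilde O(\gamma_R^{3/5}R^{2/5})$, with no polynomial dependence on $J_0$. We also prove that no policy can improve the exponent $2/5$. More generally, for $M\ge M_0+5$, kernels of rank at most a fixed $\rho\ge4$, and prior variances in $[v^2,1]$, the optimal regret under the worst prior is
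$$\min\{\sqrt R,\;R^{2/5}v^{-1/5},\;J_0^2/v\}$$
up to a factor $O(\log^2R)$. The lower bound uses six PoIs whose idle times lead every nearly greedy policy to a near tie, from any starting state.

**Index Terms**—Federated Learning, Gaussian Process, Combinatorial Multi-Armed Bandit, Recovering Bandit, Bayesian Regret

## I. INTRODUCTION

UAVs that train a model on data gathered in flight must repeatedly decide where to go. Data accumulate at a PoI while it is left alone and are cleared when a UAV arrives. The value of a visit therefore depends on the *age* of the PoI, the number of rounds for which it has been idle, and this dependence has to be learned online.

The OFL-UD² framework [1] treats the task as a Combinatorial Multi-Armed Bandit with GP priors (GP-CMAB). It visits the $M_0$ PoIs with the largest upper confidence bounds. The guarantee for this rule [1, Theorem 2] is
$$\mathbb E[\mathrm{Reg}_R]=O\Big(\sqrt{MM_0R\,\gamma_R\log(MRJ_0)}\Big).\tag{1}$$
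Here each decision is compared with the best set of PoIs at the current ages. We ask whether the square root in (1) is the true order of the regret.

Two challenges arise. The first concerns the upper bound. Regret of order $\sqrt R$ comes from frequent near ties, and two fixed rewards are unlikely to be nearly tied under the prior. However, the ages depend on earlier observations, so the schedule may drift toward the few pairs of ages at which a near tie exists. The second concerns the lower bound. The scheduler controls the ages, so it may pay once to leave a hard region and then collect zero regret elsewhere. A hard instance must bring it back from every state.

Existing results do not settle the question. The bounds for recovering GP bandits [2] and combinatorial GP bandits [3], [4] have square-root order. Polylogarithmic Bayesian bounds are known for stationary bandits [5], [6]. Applying their method to every pair of ages costs a factor $J_0^2$, which gives no improvement over $\sqrt R$ once $J_0\ge R^{1/4}$.

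We address the first challenge with a bound on near ties that holds for every schedule. We address the second with a prior under which nearly greedy decisions themselves carry out a search for a near tie. For independent GP priors with variances in $[v^2,1]$ and a fixed Gaussian noise level, our contributions are the following.

- We prove that the rule of [1] has regret $\tilde O(M^{6/5}v^{-1/5}\gamma_R^{3/5}R^{2/5}+M)$ whenever $v>0$. No smoothness or monotonicity is needed. The same theorem recovers (1), up to an additive $5M$, for every $v\ge0$.
- For fixed $M\ge M_0+5$, we construct a centered prior with kernels of rank at most four under which every policy has regret $\Omega(\min\{\sqrt R,R^{2/5}v^{-1/5},J_0^2/v\})$. The prior depends on $R$, $J_0$ and $v$.
- For such $M$ and any fixed rank bound $\rho\ge4$, the two bounds match in $R$, $J_0$ and $v$ simultaneously, up to $O(\log^2R)$. At unit variance the optimal worst-case rate is $\min\{R^{2/5},J_0^2\}$.

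## II. RELATED WORKS

The closest work falls into two groups.

**Bandits with recovering rewards:** Pike-Burke and Grünewälder [2] introduced the GP model with capped ages. For one play per round, they proved the counterpart of (1) and bounds for lookahead benchmarks. The framework in [1] uses several plays per round. Nika et al. [3] and Sandberg et al. [4] proved square-root bounds for combinatorial GP bandits with changing sets of arms. Kleinberg and Immorlica [7], Simchi-Levi et al. [8], and Papadigenopoulos et al. [9] studied a different benchmark, an approximation to the best whole schedule for monotone rewards. Their relaxations use the fact that an arm can only rarely be played after a long delay. We use the same fact to count near ties.

**Regret below the square root:** Lai [5] established the asymptotic $\log^2R$ order of Bayesian regret for stationary bandits. Atsidakou et al. [6] obtained finite-time upper bounds by integrating over the random gaps, and our $J_0^2$ upper bound adapts their idea. Bounding large losses through their squares is standard in linear bandits [10], as is controlling small losses by a margin condition [11]. In [11] the margin condition is an assumption on i.i.d. contexts. Here it has to be derived, for ages that the policy controls. Our new ingredients are this derivation (Lemma 2) and the hard instance (Lemma 4).

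## III. SYSTEM MODEL AND PROBLEM STATEMENT

### A. System Overview

We use the PoI selection model of [1]. There are $M$ PoIs and $R\ge2$ rounds, with $1\le M_0<M$ and $J_0\ge1$. PoI $m$ has age $J_{m,r}\in\{0,\dots,J_0\}$ in round $r$, and its reward function is $h_m$. The initial ages are arbitrary and deterministic. In [1], $h_m$ is a data utility minus a penalty derived from an FL convergence bound. Our analysis does not depend on that interpretation. Each round has three steps.

**Step 1: Selection.** The policy chooses a set $\mathcal P_r$ of $M_0$ PoIs, using past observations and possibly independent randomness.

**Step 2: Observation.** For each $m\in\mathcal P_r$, it observes $x_r(m)=h_m(J_{m,r})$ plus independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma>0$ is known.

**Step 3: Aging.** We set $J_{m,r+1}=0$ for $m\in\mathcal P_r$, and $J_{m,r+1}=\min\{J_0,J_{m,r}+1\}$ otherwise.

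### B. Problem Formulation

**Assumption 1.** (GP prior). *The functions $h_m$ are independent Gaussian processes with known means and known kernels $g_m$. For some $v\in[0,1]$, we have $v^2\le g_m(j,j)\le1$ for all $m$ and $j$.*

The case $v=0$ is the setting of [1], [2]. Normalized stationary kernels have $v=1$. Negative powers of $v=0$ are read as $+\infty$.

**Definition 1.** (Instantaneous regret). *Let $\mathcal P_r^*$ consist of $M_0$ PoIs with the largest values $x_r(m)$. Then*
$$\mathrm{Reg}_R=\sum_{r=1}^R\Big(\sum_{m\in\mathcal P_r^*}x_r(m)-\sum_{m\in\mathcal P_r}x_r(m)\Big).$$

The Bayesian regret $\mathbb E[\mathrm{Reg}_R]$ averages over the prior, the noise and the policy. It is the quantity bounded in (1).

**Definition 2.** (Information gain).
$$\gamma_R=\max_m\ \max_{j_1,\dots,j_R}\ \tfrac12\log\det\big(I+\sigma^{-2}[g_m(j_i,j_l)]_{i,l\le R}\big).$$

If every kernel has rank at most $\rho$, the AM–GM inequality gives $\gamma_R\le\frac\rho2\log(1+R/(\rho\sigma^2))$.

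## IV. REGRET AND ANALYSIS

Let $\mu_r(m)$ and $\delta_r^2(m)$ be the posterior mean and variance of $x_r(m)$ before round $r$. The GP-CMAB rule visits the $M_0$ PoIs with the largest values of
$$\Psi_r(m)=\mu_r(m)+\alpha_r\delta_r(m).$$
We allow any deterministic nondecreasing sequence with $\alpha_r\ge2\sqrt{\log r}$. This includes the choice $\alpha_r=\sqrt{2\log(M_0J_0r^2)}$ of [1]. Put
$$C_\sigma=\frac2{\log(1+\sigma^{-2})},\qquad\Gamma=16\,C_\sigma\alpha_R^2\gamma_R,\qquad\Lambda=3+\log R.$$

**Theorem 1.** *Under Assumption 1, the GP-CMAB rule satisfies $\mathbb E[\mathrm{Reg}_R]\le5M+\min\{U_1,U_2,U_3\}$, where*
$$U_1=\sqrt{MM_0\Gamma R},\qquad U_2=4M^{6/5}\Big(\frac\Lambda v\Big)^{1/5}\Gamma^{3/5}R^{2/5},$$
$$U_3=\frac{5M^2(J_0+1)^2\alpha_R^2(1+\sigma^2\Lambda)}{v}.$$

The proof is in Appendix A. The term $U_1$ is the bound (1). For fixed $M$, $\sigma$ and $v>0$, the term $U_2$ improves it by a factor $(R/\gamma_R)^{1/10}$, up to logarithms. With $\alpha_r=2\sqrt{\log r}$, the cap $J_0$ enters $U_2$ only through $\gamma_R$.

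For example, take a unit-variance squared exponential kernel in the normalized age $j/J_0$, with a fixed length scale. Then $\gamma_R=O(\log^2R)$ [12, Theorem 5]. For fixed $M$ and $\sigma$, the regret is thus $\tilde O(R^{2/5})$ uniformly in $J_0$.

## V. HARD INSTANCE DESIGN

We first state the lower bound and the resulting optimal rate, and then describe the prior.

### A. Lower Bound and Optimal Rate

Write
$$\Phi=\min\{\sqrt R,\;R^{2/5}v^{-1/5},\;J_0^2/v\}.$$

**Theorem 2.** *Let $M\ge M_0+5$. There is a constant $c>0$, depending only on $M$ and $\sigma$, with the following property. For all $R\ge2$, $J_0\ge1$ and $v\in[0,1]$, there is a centered prior satisfying Assumption 1, with kernels of rank at most four, under which every policy has*
$$\mathbb E[\mathrm{Reg}_R]\ge c\,\Phi.$$
*This holds for all initial ages, even if the policy knows the prior and $R$.*

The proof is in Appendix B. Combining it with Theorem 1 and the rank bound on $\gamma_R$ gives the optimal rate.

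**Corollary 1.** *Fix $M\ge M_0+5$, $\sigma>0$ and $\rho\ge4$. Let the supremum below range over priors that satisfy Assumption 1 and have kernels of rank at most $\rho$. There are $c,C>0$, independent of $R$, $J_0$ and $v$, such that*
$$c\,\Phi\ \le\ \sup_{\rm prior}\ \inf_{\rm policy}\ \mathbb E[\mathrm{Reg}_R]\ \le\ C\,\Phi\log^2R.$$
*The GP-CMAB rule with $\alpha_r=2\sqrt{\log r}$ attains the upper bound.*

In this class, up to logarithms, the order $\sqrt R$ is correct only when prior standard deviations as small as $R^{-1/2}$ are allowed. At unit variance, the worst-case regret grows like $J_0^2$ until $J_0$ reaches $R^{1/5}$, and then stays at $R^{2/5}$. A polynomial lower bound at unit variance must let the prior vary with $R$, because $U_3=O(\log^2R)$ for fixed $J_0$.

### B. Construction of the Prior

Fix an integer $n\ge128$ with $24n\le J_0$, and put $\ell=11n$ and $\beta=1/(100n)$.

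The *delay* $d$ of a PoI is the current round minus the round of its last visit. Initially, the last visit of PoI $m$ is placed at round $-J_{m,1}$. The age is then $\min\{J_0,d-1\}$. Call a PoI *stale* when $d$ is odd or $d\ge24n$. All rewards below are constant for $d\ge24n$, so they are functions of the age.

Let $a$ and $b$ be independent copies of the process $\phi\mapsto\xi\cos\phi+\xi'\sin\phi$, where $\xi,\xi'$ are independent standard Gaussians. This process is stationary and has unit variance. Define
$$u_z=a(4z\beta/n),\qquad b_k=b(k\beta),\qquad 0\le z,k\le n.$$
The symbol $\langle q\rangle$ denotes a further *standard* Gaussian variable, drawn independently for each PoI and each label $q$. The label is not its mean. It is the value near which the variable lies on the event used in the proof.

**TABLE I: Rewards of the six main PoIs. Every unlisted delay has reward $\langle-8\rangle$.**

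| PoI | Reward at delay $d$ |
|---|---|
| $\mathsf C$ | $\langle8\rangle$ if $d\ge2\ell+1$; $\langle-5\rangle$ if $d=8$ |
| $\mathsf H$ | $\langle7\rangle$ if $d\ge2$ |
| $\mathsf W$ | $\langle6\rangle$ if stale; $\langle-6\rangle$ if not stale and either $d=2$ or $d\ge18n$ |
| $\mathsf F$ | $\langle0\rangle$ if $d\ge2\ell+5$ |
| $\mathsf A$ | $u_z$ if $d=2z+5$ with $1\le z\le n$; $\langle3\rangle$ at other stale delays; $-u_0$ if $d=2$; $\langle-7\rangle$ at all remaining delays |
| $\mathsf B$ | for $0\le k\le n$: $b_k$ if $d\in\{10n-4k+1,\ 10n-4k+7\}$, and $-b_k$ if $d=12n+4k$; $\langle5\rangle$ at other stale delays |

The two families of odd delays for $\mathsf B$ differ modulo 4, so the table is consistent. We add $M_0-1$ PoIs with constant reward $\langle9\rangle$ and $M-M_0-5$ PoIs with constant reward $\langle-9\rangle$. The reward functions are independent centered GPs with unit variance and rank at most four.

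The design borrows the coarse and fine stages of an analog-to-digital converter. The PoIs $\mathsf C$ and $\mathsf H$ divide time into cycles of length $\Theta(n)$. In each cycle, the age of $\mathsf B$ records the first value $\theta=b_k$ below $u_0$. The PoIs $\mathsf F$ and $\mathsf W$ keep a counter $z$ and copy it into the age of $\mathsf A$. The next cycle compares $u_z$ with $\theta$, and the greedy choice moves $u_z$ toward $\theta$.

The policy is thus led to a gap of order $n^{-2}$. Resolving it takes about $n^4$ observations, or $n^5$ rounds, and costs regret of order $n^2$. Appendix B proves this for arbitrary policies.

## VI. CONCLUSION

For unit-variance GP priors and fixed $M$ and $\sigma$, we lowered the instantaneous regret bound of the GP-CMAB rule from $\tilde O(\sqrt{\gamma_RR})$ to $\tilde O(\gamma_R^{3/5}R^{2/5})$. For $M\ge M_0+5$ and a fixed rank bound of at least four, we determined the optimal worst-case dependence on the horizon, the age cap and the variance floor, up to logarithms.

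We have not shown that the powers of $M$ and $\gamma_R$ are optimal. The lower bound uses PoI-specific, nonstationary kernels, so a particular kernel may admit a smaller exponent.

## APPENDIX

### A. Proof of Theorem 1

We use the following result of Srinivas et al. [12, Lemmas 5.3 and 5.4]. If $g_m(j,j)\le1$, then along every sequence of visits
$$\sum_{r\le R:\ m\in\mathcal P_r}\delta_r^2(m)\le C_\sigma\gamma_R.\tag{2}$$
For $m\ne m'$, the difference $h_{m'}(j')-h_m(j)$ is Gaussian with variance at least $2v^2$. Hence, for fixed ages $j,j'$ and $v>0$,
$$\mathbb P\big(0\le h_{m'}(j')-h_m(j)\le w\big)\le\frac{w}{2\sqrt\pi\,v}.\tag{3}$$

In each round, match $\mathcal P_r\setminus\mathcal P_r^*$ bijectively with $\mathcal P_r^*\setminus\mathcal P_r$. A matched pair is a *swap*, with visited PoI $m$, missed PoI $m'$ and loss $\Delta=x_r(m')-x_r(m)\ge0$. The regret is the sum of all losses. Call a swap *typical* if $\Delta\le4\alpha_R\delta_r(m)$. We need two lemmas.

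**Lemma 1.** (Confidence errors). *Under the GP-CMAB rule, the swaps that are not typical have expected total loss at most $4M$. The typical swaps always satisfy $\sum\Delta^2\le M\Gamma$.*

*Proof.* Let $e_r(m)=(|x_r(m)-\mu_r(m)|-\alpha_r\delta_r(m))_+$. Given the past, the age $J_{m,r}$ is known and $x_r(m)\sim\mathcal N(\mu_r(m),\delta_r^2(m))$. Since $\delta_r(m)\le1$,
$$\mathbb E[e_r(m)]\le\sqrt{2/\pi}\,e^{-\alpha_r^2/2}\le r^{-2}.$$
In a swap we have $\Psi_r(m')\le\Psi_r(m)$, so
$$\Delta\le2\alpha_r\delta_r(m)+e_r(m)+e_r(m').$$
If the swap is not typical, this gives $\Delta\le2e_r(m)+2e_r(m')$. Each PoI lies in at most one swap per round. The expected total of these losses is therefore at most $2M\sum_rr^{-2}<4M$. The second claim follows from (2). ∎

**Lemma 2.** (Near ties under any schedule). *Let $v,w>0$, and let $Q(w)$ be the number of swaps with $\Delta\le w$. For every schedule, even one chosen with knowledge of all reward functions,*
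$$\mathbb E[Q(w)]\le M+2MR\sqrt{M\Lambda w/v}.$$

*Proof.* We first claim that, under every schedule, PoI $m$ has age $j$ in at most
$$N_m(j)=\#\{r\le R:\min(J_0,J_{m,1}+r-1)=j\}+\frac{R}{j+1}\mathbf 1\{j<R\}+R\,\mathbf 1\{j=J_0\}$$
rounds. The first term covers the rounds up to and including the first visit. The last term covers the capped age. If $m$ has age $j<J_0$ in a round $r$ after its first visit, then its last visit was in round $r-j-1\ge1$. The intervals $(r-j-1,r]$ for different such $r$ are disjoint, which gives the middle term. The numbers $N_m(j)$ are deterministic, and
$$\sum_jN_m(j)\le R+R(1+\log R)+R=\Lambda R.$$

Fix an integer $\tau\ge0$. Two visits to one PoI at ages at least $\tau$ are at least $\tau+1$ rounds apart. So at most $M+MR/(\tau+1)$ swaps have a visited PoI of age at least $\tau$.

Call $(m',j')$ *exposed* if $0\le h_{m'}(j')-h_m(j)\le w$ for some $m\ne m'$ and some age $j<\tau$. This event does not depend on the schedule, and by (3) its probability is at most $M\tau w/v$. In every remaining swap counted by $Q(w)$, the missed PoI and its age form an exposed pair. Thus
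$$Q(w)\le M+\frac{MR}{\tau+1}+\sum_{m',j'}N_{m'}(j')\,\mathbf 1\{(m',j')\text{ is exposed}\}.$$
The last sum has expectation at most $M^2\Lambda R\tau w/v$. Taking $\tau=\lfloor\sqrt{v/(M\Lambda w)}\rfloor$ proves the lemma. ∎

Let $S$ be the total loss of the typical swaps. By Lemma 1, it suffices to prove $\mathbb E[S]\le M+U_i$ for $i=1,2,3$. For $i=2,3$ we may assume $v>0$.

*First bound.* There are at most $M_0R$ swaps. Lemma 1 and the Cauchy–Schwarz inequality give $S\le U_1$.

*Second bound.* A loss $\Delta>w$ is at most $\Delta^2/w$. Lemmas 1 and 2 therefore give
$$\mathbb E[S]\le w\,\mathbb E[Q(w)]+\frac{M\Gamma}w\le Mw+2MR\sqrt{M\Lambda/v}\;w^{3/2}+\frac{M\Gamma}w.$$
Take $w=(\Gamma/R)^{2/5}(v/(M\Lambda))^{1/5}$. The last two terms equal $U_2/2$ and $U_2/4$. The first satisfies
$$Mw\le M\Gamma^{2/5}\le M+M\Gamma^{3/5}\le M+U_2/4.$$

*Third bound.* After $i$ visits to $m$ at age $j$, the posterior variance of $h_m(j)$ is at most $\sigma^2/(\sigma^2+i)$. If the next such visit belongs to a typical swap, its loss is at most $w_i=4\alpha_R\sigma/\sqrt{\sigma^2+i}$. This requires $0\le h_{m'}(j')-h_m(j)\le w_i$ for some $m'\ne m$ and some $j'$. By (3) and a union bound,
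$$\mathbb E[S]\le M^2(J_0+1)^2\sum_{i=0}^{R-1}\frac{w_i^2}{2\sqrt\pi\,v}\le U_3.$$
Here we used $\sum_{i<R}\sigma^2/(\sigma^2+i)\le1+\sigma^2\Lambda$ and $8/\sqrt\pi<5$. This proves Theorem 1. ∎

### B. Proof of Theorem 2

We use the prior of Section V-B and four lemmas. Let $\mathcal G$ be the event that all of the following hold:

- every variable $\langle q\rangle$ is within $1/4$ of $q$;
- $b(0)\in[4,4.1]$, and the derivatives $a'(0)$ and $b'(0)$ lie in $[-1.3,-1.2]$;
- $b_n<u_0<b_0$, and $|u_0-b_k|\ge\beta/4$ for all $k$.

On $\mathcal G$, let $k^*$ be the first $k$ with $b_k<u_0$, and put $\theta=b_{k^*}$.

**Lemma 3.** (Margins). *The probability of $\mathcal G$ is at least a positive constant depending only on $M$. On $\mathcal G$, the functions $a$ and $b$ have values in $[3.9,4.1]$ and derivatives in $[-2,-1]$ throughout $[0,0.02]$. Moreover, for $0\le z\le n-2$,*
$$0\le u_z-u_{z+2}\le16\beta/n,\qquad u_2\ge\theta+\beta/8,\qquad u_{n-1}\le\theta-\beta.\tag{4}$$

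*Proof.* The bounds on $b$ follow from the second condition and $b(\phi)=b(0)\cos\phi+b'(0)\sin\phi$. In particular $b_n\ge3.97$. So $a(0)=u_0\in[3.97,4.1]$ on $\mathcal G$, and the bounds on $a$ follow in the same way.

The first two conditions have a positive probability that does not depend on $n$. Given them, each gap $b_{k-1}-b_k$ lies in $[\beta,2\beta]$. The values of $u_0$ allowed by the third condition then form a subset of $[3.97,4.1]$ of measure at least $n\beta/2=1/200$. The variable $u_0$ is a standard Gaussian independent of $b$, $a'(0)$ and all $\langle q\rangle$. This proves the probability bound.

Finally, $u_0-2\beta\le\theta\le u_0-\beta/4$ and $u_z-u_{z+1}\in[4\beta/n,8\beta/n]$. Since $n\ge128$, these imply (4). ∎

For the next two lemmas, fix $h\in\mathcal G$ and an arbitrary sequence of decisions. Assign *level* $q$ to $\langle q\rangle$, level $4$ to $u_z$ and $b_k$, and level $-4$ to $-u_0$ and $-b_k$. Rewards of different levels differ by at least $1/2$.

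Call a round *quiet* if its regret under $h$ is less than $\beta/8$. The regret of a round is at least the gain from exchanging one visited PoI for one unvisited PoI. In a quiet round, the policy therefore visits all PoIs of level 9 and exactly one of the six main PoIs, which has the highest level among the six. It never visits level $-8$, because $\mathsf A$ always has level at least $-7$. Only $\mathsf A$ and $\mathsf B$ can share the highest level. If they share it at level $-4$, their rewards differ by at least $\beta/4$, so the better one is visited.

**Lemma 4.** (Repeated comparisons from every state). *Any $L$ consecutive quiet rounds contain at least $\frac12\big(\frac L{24n}-7n\big)$ disjoint pairs of rounds of the following form, where $z\in\{1,\dots,n-2\}$ may depend on the pair.*

- *In one round, $\mathsf A$ is visited with reward $u_z$, while $\mathsf B$ is unvisited with reward $b_{k^*}$.*
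- *In the other, $\mathsf B$ is visited with reward $b_{k^*}$, while $\mathsf A$ is unvisited with reward $u_{z+2}$.*

*Proof.* We assume nothing about the delays at the start of these rounds.

**Step 1: Cycles.** The PoI $\mathsf C$ is visited within the first $2\ell+1$ rounds. Suppose it is visited in round $t$. Until its next visit, $\mathsf H$ takes exactly the rounds $t+1,t+3,\dots$. That next visit is either in round $t+8$ (a *repeat*) or in round $t+2\ell+1$ (a *ring*).

Cycle 0 starts with the first visit to $\mathsf C$, and every later ring starts a new cycle. *Slot* $p\ge1$ of a cycle starting in round $t$ is round $t+2p$. A cycle with $\kappa$ repeats has $\ell'=\ell+4\kappa$ slots and $2\ell'+1$ rounds. The slots of consecutive cycles therefore fall in rounds of opposite parity. The PoIs $\mathsf A,\mathsf B,\mathsf F,\mathsf W$ are visited only in slots.

There are at most three repeats per cycle. Indeed, a repeat cannot directly follow a slot taken by $\mathsf A$, since $\mathsf A$ would have level $-4$. Repeats in slots $4,8,12,16$ would thus give slots $3,7,11,15$ to the three PoIs $\mathsf B,\mathsf F,\mathsf W$. But once one of these is visited and the next slot goes to $\mathsf C$, it has level $-8$ in all later slots up to 16. This is a contradiction. Hence $\ell'\le\ell+12$, and every cycle has fewer than $24n$ rounds.

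**Step 2: Openings.** Each of $\mathsf W,\mathsf A,\mathsf B$ has level at least 3 when stale and at most $-4$ otherwise. In a slot, the other main PoIs have level at most 0. Within the slots of one cycle, a stale PoI stays stale until it is visited, and is not stale afterwards. So those of $\mathsf W,\mathsf A,\mathsf B$ that are stale in slot 1 are visited by slot 3.

It follows that, at the end of any cycle, the last visit to each of the three has the parity of that cycle's slots. All three are stale in slot 1 of the next cycle. Every cycle $i\ge1$ therefore opens with either $(\mathsf W,\mathsf A,\mathsf B)$ or $(\mathsf W,\mathsf B,\mathsf A)$. Call it an *up* cycle in the first case and a *down* cycle in the second.

**Step 3: Endings.** Consider a cycle $i\ge1$ after its opening. Let $p_B\in\{2,3\}$ be the opening slot of $\mathsf B$.

- The PoI $\mathsf B$ can return only in a slot $p_B+6n+2k\le8n+3$. It returns at most once, since $12n+2>\ell+12$.
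- The PoI $\mathsf C$ has level $-8$ in all slots after slot 16.
- The PoI $\mathsf W$ has level $-8$ in slots $4,\dots,9n$. It has level $-6$ from slot $9n+1$ until it is visited.
- Visits to $\mathsf F$ within a cycle are at least $\ell+3$ slots apart.

Slots $8n+4,\dots,9n$ thus go to $\mathsf A$, except for at most one visit to $\mathsf F$. After slot $9n$, the PoI $\mathsf A$ continues at level $-4$ as long as it is not interrupted. This leaves two cases.

(a) If $\mathsf F$ takes no slot $p\ge9n$, then $\mathsf A$ takes the last slot. Its delay in slot 2 of the next cycle is 5.

(b) If $\mathsf F$ takes a slot $p\ge9n$, then $\mathsf A$ takes slot $p-1$ and has level $-7$ after slot $p$. So $\mathsf W$ takes all later slots. The delay of $\mathsf A$ in slot 2 of the next cycle is $2(\ell'-p+1)+5$.

For any visit to $\mathsf F$ in a slot $p$, call $z=\ell'-p+1$ its *offset*. If the cycle has a visit of offset $z\le n$, then (b) applies, and $\mathsf A$ has reward $u_z$ in slot 2 of the next cycle. Otherwise $\mathsf A$ has level 3 there while $\mathsf B$ has level at least 4, so the next cycle is down.

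After a visit of offset $z\le\ell+1$, the delay of $\mathsf F$ reaches $2\ell+5$ exactly in
$$\text{slot }\ \ell+3-z\ \text{ of the next cycle.}\tag{5}$$

**Step 4: Cycle lengths.** Let $i\ge2$. If cycle $i$ is down, then $\mathsf A$ takes slot 3, so there is no repeat and $\ell'=\ell$.

If cycle $i$ is up, the previous cycle had a visit of offset at most $n$. By (5), $\mathsf F$ has level $-8$ through slot $10n$. In slot 4 the PoI $\mathsf A$ has level $-7$, so $\mathsf C$ repeats. Then $\mathsf A$ takes slots 5 to 8, and there is no second repeat. Hence $\ell'=\ell+4$.

In both cases $\mathsf F$ is visited at most once. Its slot is at least 4, so its offset is at most $\ell+1$. If $\mathsf F$ is not visited in cycle 2, it takes slot 4 of cycle 3.

**Step 5: The counter.** Suppose $\mathsf F$ is visited in a cycle $i\ge2$ with offset $z$.

If $z>n$, the next cycle is down. By (5), $\mathsf F$ takes its slot $\max\{4,\ell+3-z\}$, so the new offset is at most $z-2$.

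If $z\le n$, the only visit to $\mathsf F$ in cycle $i$ comes after slot $10n$. So $\mathsf A$ takes every slot from slot 5 until $\mathsf B$ returns. In slot $p_B+6n+2k$ the choice is between $-u_0$ and $-b_k$, and hence $\mathsf B$ returns at $k=k^*$. Its delay in slot 2 of cycle $i+1$ is
$$2(\ell'-p_B-6n-2k^*)+5=\begin{cases}10n-4k^*+1&\text{if cycle $i$ is down},\\10n-4k^*+7&\text{if cycle $i$ is up}.\end{cases}$$
That slot therefore offers $\mathsf A$ with reward $u_z$ and $\mathsf B$ with reward $b_{k^*}=\theta$. By (4), a quiet round cannot choose $\mathsf B$ when $z\le2$, and cannot choose $\mathsf A$ when $z\ge n-1$. By (5) and Step 4, $\mathsf F$ is visited in cycle $i+1$, with offset $z+2$ if $\mathsf A$ was chosen and $z-2$ if $\mathsf B$ was chosen. The new offset again lies in $\{1,\dots,n\}$.

**Step 6: Counting.** The $L$ rounds contain at least $L/(24n)-2$ complete cycles. By Steps 4 and 5, the offset is at most $n$ from cycle $5n+4$ onward. The later complete cycles give at least $L/(24n)-5n-7$ steps of a walk on $\{1,\dots,n\}$ with increments $\pm2$.

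For each $z$, the numbers of steps $z\to z+2$ and $z+2\to z$ differ by at most one. So all but at most $n$ steps can be paired with a reverse step. The second slots of two paired cycles form a pair of the required kind. Since $6n+7\le7n$, the lemma follows. ∎

Let $\tilde h$ be obtained from $h$ by replacing $b$ with $b(\cdot+17\beta/n)$. By stationarity, $\tilde h$ and $h$ have the same prior distribution.

**Lemma 5.** (No schedule suits both instances). *If $h\in\mathcal G$ and $T\ge336n^2$, every sequence of $T$ decisions satisfies*
$$\mathrm{Reg}_T(h)+\mathrm{Reg}_T(\tilde h)\ge c_0T/n^3,\qquad c_0=1/307200.$$

*Proof.* The delays depend only on the decisions, so they agree under $h$ and $\tilde h$. Let $\tilde\theta=b(k^*\beta+17\beta/n)$. Lemma 3 gives $\theta-\tilde\theta\ge17\beta/n$.

Consider a pair from Lemma 4. The round that visits $\mathsf A$ has regret at least $\theta-u_z$ under $h$. The round that visits $\mathsf B$ has regret at least $u_{z+2}-\tilde\theta$ under $\tilde h$. By (4), these sum to at least $\beta/n$, which exceeds $\varepsilon:=\beta/(32n)$.

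Suppose $K$ rounds are not quiet. Each has regret at least $\beta/8=4n\varepsilon$ under $h$. The quiet rounds form at most $K+1$ intervals of total length $T-K$. Every round has nonnegative regret under both instances. The sum of the two regrets is therefore at least
$$4n\varepsilon K+\frac\varepsilon2\Big(\frac{T-K}{24n}-7n(K+1)\Big)\ \ge\ \varepsilon\Big(\frac T{48n}-\frac{7n}2\Big)\ \ge\ \frac{\varepsilon T}{96n}=\frac{c_0T}{n^3}.\qquad∎$$

The last lemma is a standard two-point argument. It uses the Bretagnolle–Huber inequality [13, Lemma 2.6],
$$\int\min(dP,d\tilde P)\ge\tfrac12e^{-\mathrm{KL}(P,\tilde P)}.\tag{6}$$
We apply it to the laws of the history of one policy under two fixed instances. By the chain rule, their divergence is the expected sum, over all observations, of the squared difference of means divided by $2\sigma^2$.

**Lemma 6.** (Regret under the scaled prior). *Let $0<s\le1$ and $n^5/s^2\le R$. If the rewards are $sh$, with $h$ drawn as in Section V-B, every policy has $\mathbb E[\mathrm{Reg}_R]\ge c_1n^2/s$. The constant $c_1>0$ depends only on $M$ and $\sigma$.*

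*Proof.* Let $T=\lfloor n^5/s^2\rfloor$, so that $336n^2\le T\le R$ and $T\ge n^5/(2s^2)$. Fix $h\in\mathcal G$, and let $P$ and $\tilde P$ be the laws of the first $T$ rounds under $sh$ and $s\tilde h$.

These instances differ only at $\mathsf B$, and only at delays larger than $6n$. By Lemma 3 they differ there by at most $34s\beta/n\le s/n^2$. Any schedule makes at most $1+T/(6n)\le T/n$ such visits. Hence
$$\mathrm{KL}(P,\tilde P)\le\frac Tn\cdot\frac{s^2}{2\sigma^2n^4}\le\frac1{2\sigma^2}.$$
Let $V(h)$ be the expected regret in $T$ rounds on the fixed instance $sh$. Integrating Lemma 5 against $\min(dP,d\tilde P)$ and using (6) gives
$$V(h)+V(\tilde h)\ge\frac{c_0sT}{2n^3}\,e^{-1/(2\sigma^2)}\ge\frac{c_0}4\,e^{-1/(2\sigma^2)}\,\frac{n^2}s.$$
Since $V\ge0$ and $\tilde h$ has the law of $h$,
$$2\,\mathbb E[\mathrm{Reg}_R]\ge\mathbb E\big[(V(h)+V(\tilde h))\mathbf 1_{\mathcal G}\big].$$
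The bound on $\mathbb P(\mathcal G)$ in Lemma 3 finishes the proof. ∎

It remains to choose the parameters. Put $n_0=128$.

*Case 1: $J_0\ge24n_0$ and $R\ge n_0^5$.* Take
$$s=\max\Big\{v,\sqrt{n_0^5/R}\Big\},\qquad n=\big\lfloor\min\{J_0/24,\ (Rs^2)^{1/5}\}\big\rfloor.$$
Then $v\le s\le1$, $n\ge n_0$, $24n\le J_0$ and $n^5/s^2\le R$. The scaled prior satisfies Assumption 1, and Lemma 6 applies. If $s=v$, then
$$\frac{n^2}s\ge\frac14\min\Big\{\frac{J_0^2}{576\,v},\ R^{2/5}v^{-1/5}\Big\}.$$
Otherwise $n^2/s\ge\sqrt{R/n_0}$. In both cases $n^2/s$ is at least an absolute constant times $\Phi$.

*Case 2: $J_0<24n_0$ or $R<n_0^5$.* Take $s=\max\{v,R^{-1/2}\}$. In this case $\Phi$ is at most an absolute constant times $1/s$. Use the constant rewards $h_m\equiv s\xi_m$, with independent standard Gaussians $\xi_m$.

Consider the event that, to within $1/4$, we have $\xi_1=1$ and $\xi_2=0$, the next $M_0-1$ variables equal $9$, and the rest equal $-9$. Its probability is at least a positive constant depending only on $M$. Let $\tilde h$ exchange $\xi_1$ and $\xi_2$, which preserves the prior.

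On this event, every decision has regret at least $s/2$ under $h$ or under $\tilde h$. Over $T=\lfloor s^{-2}\rfloor\le R$ rounds, the divergence is at most $9/(4\sigma^2)$. Applying (6) and averaging as in Lemma 6 gives $\mathbb E[\mathrm{Reg}_R]\ge c_2sT\ge c_2/(2s)$, where $c_2>0$ depends only on $M$ and $\sigma$. This proves Theorem 2. ∎
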